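# Sharp Angle Counts for Latent-Conditioned Quantum Circuits as Universal Approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-conditioned parameterized quantum circuits (LPQCs), whose rotation angles are produced by a neural network, can approximate every distribution over quantum states in the 1-Wasserstein distance. We determine how many latent-dependent rotations this takes in the worst case, when the size of the network is unrestricted. Consider $n$-qubit states of rank at most $2^m$, which form a set of real dimension $\Delta$. As $n\to\infty$ and the error $\varepsilon\to0$, at any relative speed, the optimal number is

$$
(1+o(1))\,\Delta\,\frac{\log(1/\varepsilon)}{\log(\sqrt{\Delta}/\varepsilon)} .
$$

This is a vanishing fraction of $\Delta$ whenever $\log(1/\varepsilon)=o(n)$. One explicit circuit attains it for all targets. The circuit acts on a line of $n+m$ qubits, and its total size is of the same order. We also show that the hardware-efficient ansatz with a CNOT ladder becomes universal at $\Theta(\Delta/n^2)$ layers for every sufficiently small fixed error. For pure states and every fixed $\varepsilon\in(0,1)$, the optimal number of latent-dependent rotations is $(4+o(1))\,2^n\log_2(1/\varepsilon)/n$.

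## I. Introduction

A generative model for quantum data has to reproduce a distribution over density operators. Tran, Chinzei, Endo and Oshima [1] proposed to do this with a fixed circuit whose angles are computed from a random latent variable. They proved that these models are universal in the 1-Wasserstein distance. On $q$ qubits, their proof uses up to $O(16^q/\varepsilon^2)$ latent-dependent rotations. In their experiments, they emphasize that the network outputs far fewer numbers than a classical description of the state would contain. How much of this compression is compatible with universality?

Exact state preparation needs at least as many angles as the state space has dimensions. For approximate preparation, counting arguments leave room for a saving by a factor of order $q$ [2]. Rosenthal [3] obtained such a saving in the gate count, using exponentially many ancillas and storing the target in the wiring of the circuit. An LPQC cannot store its samples in this way, since all samples share one wiring and differ only in their angles.

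We show that the angles alone achieve the full saving, without work qubits, and we find the leading constant (Theorem 1). At error $\varepsilon$, a circuit with $K$ rotations resolves at most about $\log(\sqrt K/\varepsilon)$ bits of each angle. A construction derived from the coin-weighing problem makes use of almost all these bits. We then compile it into the ansatz used in the experiments of Ref. [1], and determine up to a constant factor how many layers that ansatz needs at small error (Theorem 9). For pure states, we also obtain the leading constant at every fixed error (Theorem 11).

## II. Preliminaries

Logarithms are to base two, and $[\ell]=\{1,\dots,\ell\}$. We write $\|\cdot\|$ for the operator norm, $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer, and $d(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The distance $\mathcal W_1(P,Q)$ is the infimum of $\mathbb E\,d(\rho,\sigma)$ over couplings of $P$ and $Q$.

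*The targets.*—There are $n$ data qubits and $m$ ancillas, with $0\le m\le n$ and $q=n+m\ge2$. Tracing out the ancillas of a pure state gives exactly the set $\mathcal D_{n,m}$ of states of rank at most $2^m$. We put

$$
\Delta=2^{q+1}-4^m-1,\qquad \lambda=\log(1/\varepsilon).
$$

Here $\Delta$ is the real dimension of $\mathcal D_{n,m}$, and $2^q-1\le\Delta<2^{q+1}$.

*The model.*—Circuits consist of nearest-neighbor CNOTs on a line and the rotations $R_y(\theta)=e^{-i\theta Y/2}$ and $R_z(\theta)=e^{-i\theta Z/2}$. Global phases are ignored. Each rotation is either fixed or *tunable*, and $K$ is the number of tunable gates. Gates that share an angle are counted separately.

Applying the circuit to $|0^q\rangle$ and discarding the ancillas gives a state $\rho(\boldsymbol\theta)$, where $\boldsymbol\theta\in\mathbb R^K$. An LPQC outputs $\rho(f(\boldsymbol z))$. The latent variable $\boldsymbol z$ has a given prior density on a Euclidean space, and $f$ is a tanh network of any size.

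Let $K^*(n,m,\varepsilon)$ be the least $K$ such that every distribution on $\mathcal D_{n,m}$ is within $\varepsilon$, in $\mathcal W_1$, of an LPQC with at most $K$ tunable gates. As in Ref. [1], this definition lets the circuit depend on the distribution.

## III. Optimal Approximation Theorem for Quantum State Distributions

**Theorem 1 (Optimal number of angles).** *Let $0<\varepsilon\le1/2$.*

*(a) There is a distribution $Q$ on $\mathcal D_{n,m}$ such that every LPQC within $\varepsilon$ of $Q$ has*

$$
K\ge\Delta\,\frac{\lambda-20}{\lambda+q/2}.
$$

*This holds even with additional ancillas, arbitrary fixed unitaries and an arbitrary measurable generator $f$.*

*(b) There is an explicit circuit on $q$ qubits with*

$$
K\le\Bigl(1+O\Bigl(\frac{\log q}{q}\Bigr)\Bigr)\,\Delta\,\frac{\lambda+13}{\lambda+q/2}
$$

*tunable gates, and $O(\Delta\lambda/(\lambda+q))$ gates in total, whose outputs come within $\varepsilon/2$ of every state in $\mathcal D_{n,m}$. With a suitable network, it approximates any distribution on $\mathcal D_{n,m}$ within $\varepsilon$.*

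*The implied constants are absolute. In particular, $K^*=(1+o(1))\Delta\lambda/(\lambda+q/2)$ whenever $q\to\infty$ and $\varepsilon\to0$.*

For example, general mixed states require $(1+o(1))4^n\lambda/n$ angles when $1\ll\lambda\ll n$. At $\varepsilon=\Delta^{-c}$, with $c>0$ fixed, $K^*/\Delta$ tends to $2c/(2c+1)$.

*Proof sketch.* There are four steps.

1. *Reduction to single states* (Sec. III A). The best Wasserstein error of a circuit equals the mean distance from the target to its reachable set.
2. *Counting* (Sec. III B). The reachable set has an $\varepsilon$-net of $O(\sqrt K/\varepsilon)^K$ states, while a suitable target needs $\Omega(1/\varepsilon)^\Delta$.
3. *Many phases from few angles* (Sec. III C). Signed sums of a few real numbers can approximate many prescribed values modulo one.
4. *Compilation* (Sec. III D). The signs are computed without work qubits, and each computation is shared among many rotations.

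Section III E assembles the full proof.

### A. Reduction to Single States

For a given circuit, define

$$
\operatorname{err}(Q)=\mathbb E_{\sigma\sim Q}\min_{\boldsymbol\theta}d(\sigma,\rho(\boldsymbol\theta)).
$$

The first lemma applies the slab construction of Ref. [1] directly to the angles.

**Lemma 2.** *No measurable generator has Wasserstein error below $\operatorname{err}(Q)$. Networks with one hidden tanh layer come arbitrarily close to this value.*

*Proof.* Every coupling pairs $\sigma$ with a reachable state, which gives the first claim.

For the second, take a finite $\eta$-net of the compact reachable set and send each $\sigma$ to a nearest net point. This gives a distribution $\sum_i p_i\delta_{\rho(\boldsymbol\theta^i)}$, with all $p_i>0$, within $\operatorname{err}(Q)+\eta$ of $Q$. The coordinate $z_1$ has no atoms, so there are thresholds $s_i$ with $\Pr[z_1\le s_i]=p_1+\dots+p_i$. The step function

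$$
\boldsymbol\theta^1+\sum_i(\boldsymbol\theta^{i+1}-\boldsymbol\theta^i)\,\mathbf 1[z_1>s_i]
$$

generates this finite distribution. Replace each indicator by $\frac12(1+\tanh(\beta(z_1-s_i)))$. By dominated convergence, the added error tends to zero as $\beta\to\infty$. ∎

### B. Reachable States and a Hard Target

Adding up the rounding errors of individual gates would require precision $\varepsilon/K$. Randomized rounding, as used by Campbell [4] and Hastings [5], shows that $\varepsilon/\sqrt K$ suffices. This difference determines the leading constant.

**Lemma 3 (Rounding).** *Consider a circuit with $K$ tunable rotations, arbitrary fixed unitaries and any number of ancillas. For every integer $M\ge2$, each output is within $\pi\sqrt K/(2M)$ of an output with all angles in $(2\pi/M)\mathbb Z$. There are at most $M^K$ such outputs.*

*Proof.* Round each $\theta_j$ independently to one of its two neighboring grid points, and call the change $\xi_j$. Choose the probabilities so that $\mathbb E\sin(\xi_j/2)=0$. Then $c_j=\mathbb E e^{i\xi_j/2}$ is positive and lies on a chord of the unit circle that subtends the angle $\pi/M$. Hence $c_j\ge\cos(\pi/2M)$.

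For a Pauli matrix $P$, we have $\mathbb E e^{-i\xi_jP/2}=c_jI$. The expected rounded state vector is therefore $\prod_jc_j$ times the original one, and some rounding has overlap at least $\cos^K(\pi/2M)$. Its squared trace distance from the original is at most

$$
1-\cos^{2K}(\pi/2M)\le K\pi^2/(4M^2).
$$

The partial trace does not increase this distance. Finally, outputs are $2\pi$-periodic in each angle. ∎

**Lemma 4 (A spread-out target).** *There is a distribution $Q$ on $\mathcal D_{n,m}$ such that, for every $n$-qubit state $\sigma$ and every $\eta>0$,*

$$
\Pr_{\rho\sim Q}[d(\rho,\sigma)\le\eta]\le2^{12}(2^{10}\eta)^\Delta .
$$

*Proof.* We may assume $\eta\le1$. Put $N=2^n$ and $R=2^m$. Let $E$ be the real space of complex $N\times R$ matrices whose top $R\times R$ block is Hermitian. Its dimension is $\delta=\Delta+1\ge NR$. Let $B_1,B_2,B_\infty$ be its unit balls for the trace, Frobenius and operator norms.

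*Step 1: Volumes.* Let $\kappa$ be the mean of $\|\xi\|$ over the Frobenius unit sphere of $E$. A real standard Gaussian $N\times R$ matrix has expected norm at most $\sqrt N+\sqrt R$ [6]. A standard Gaussian $G\in E$ is the orthogonal projection of a matrix whose real and imaginary parts are two independent such matrices. Jensen's inequality thus gives $\mathbb E\|G\|\le4\sqrt N$. Since $\mathbb E\|G\|_F\ge\sqrt{\delta/2}$, we get $\kappa^2\le32/R$.

Urysohn's inequality [6] bounds $(\operatorname{vol}B/\operatorname{vol}B_2)^{1/\delta}$, for a convex body $B$, by the spherical mean of its support function. The support function of $B_1$ is at most the operator norm, so $\operatorname{vol}B_1\le\kappa^\delta\operatorname{vol}B_2$. Polar coordinates and Jensen's inequality give $\operatorname{vol}B_\infty/\operatorname{vol}B_2=\mathbb E\|\xi\|^{-\delta}\ge\kappa^{-\delta}$. Therefore

$$
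\operatorname{vol}B_1/\operatorname{vol}B_\infty\le(32/R)^\delta. \tag{1}
$$

*Step 2: The distribution.* Let $\Pi\in E$ have top block $I$ and zeros below it. Draw $A$ uniformly from $\Pi+\frac12B_\infty$. Its top block $A_0$ has spectrum in $[1/2,3/2]$. Set

$$
\tilde\rho=AA_0^{-1}A^\dagger,\qquad\tau=\operatorname{Tr}\tilde\rho\le 9R/2,\qquad\rho=\tilde\rho/\tau .
$$

Then $\rho\in\mathcal D_{n,m}$ and $\tilde\rho\,\Pi=A$.

If $d(\rho,\sigma)\le\eta$, then $\|A-\tau\sigma\Pi\|_1\le9R\eta$. Round $\tau$ down to a multiple of $R\eta$, and note that $\sigma\Pi\in E$. It follows that $A$ lies in one of at most $6/\eta$ fixed translates of $10R\eta B_1$. By Eq. (1), this has probability at most $(6/\eta)(640\eta)^{\Delta+1}$, which implies the claim. ∎

### C. Many Phases from Few Angles

The upper bound starts from an arithmetic observation: one integer can be written in base $2^h$ and read in base $2^b$.

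**Lemma 5 (Change of base).** *Let $J,b\ge1$ and $h\ge0$ be integers. There are $J+\lfloor Jh/b\rfloor$ linear forms on $\mathbb R^J$, with coefficients in*

$$
\mathcal C_h=\{0\}\cup\{\pm2^{-e}:e=0,\dots,h\},
$$

*that can simultaneously be brought within $2^{-b-1}$, modulo one, of any prescribed values.*

*Proof.* The variables are $t_0,\dots,t_{J-1}$. The first $J$ forms are $A_0=t_0$ and $A_j=t_j-2^{-h}t_{j-1}$ for $j\ge1$. For $1\le i\le\lfloor Jh/b\rfloor$, put

$$
j(i)=\lceil ib/h\rceil-1,\qquad B_i=2^{-(ib-hj(i))}\,t_{j(i)} .
$$

Here $0\le j(i)<J$ and $1\le ib-hj(i)\le h$.

Let $\alpha_j$ be the target for $A_j$. Given an integer $0\le N<2^{hJ}$ with base-$2^h$ digits $u_0,\dots,u_{J-1}$, set

$$
t_j=2^{-hj}\sum_{j'\le j}2^{hj'}(\alpha_{j'}+u_{j'}).
$$

If $h=0$, take all $u_j=0$. Then $A_j\equiv\alpha_j\pmod1$ for every $N$. Since $hj'\ge ib$ whenever $j'>j(i)$, we also have

$$
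B_i\equiv\gamma_i+2^{-ib}N\pmod1,
$$

where $\gamma_i$ does not depend on $N$.

Now take $N=\sum_iv_i2^{b(i-1)}$, with digits $0\le v_i<2^b$ for $1\le i\le\lfloor Jh/b\rfloor$. This is less than $2^{hJ}$. Modulo one, $B_i$ equals $v_i2^{-b}$ plus a quantity determined by $v_1,\dots,v_{i-1}$. Choosing the digits in order brings each $B_i$ within $2^{-b-1}$ of its target. ∎

Conjugating a rotation by a Pauli gate can only change the sign of its angle, so we need coefficients $\pm1$. We obtain them from a triangular Fourier expansion, following the constructions for coin weighing [7–9]. Below, Boolean formulas use NOT and two-input AND gates, and the sign $-1$ is read as "true".

**Lemma 6 (Signed sums).** *Let $\ell\ge2$ and $a,b\ge1$ be integers, and let $\mathcal I\subseteq\{0,1\}^a$ have $I$ elements. Put*

$$
J=\Bigl\lceil\frac{(I+2)\,b}{2b+\ell-2}\Bigr\rceil,\qquad P=J2^\ell+I+1 .
$$

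*Write strings of $a+\ell-1$ bits as $x=(i,T)$, with $i\in\{0,1\}^a$ and $T\subseteq[\ell-1]$. There are $\pm1$-valued functions $s_1,\dots,s_P$ of $x$, each with a formula of depth $O(a+\log\ell)$, with the following property. For every real function $\alpha$ that vanishes when $i\notin\mathcal I$, some $\vartheta\in\mathbb R^P$ satisfies*

$$
\Bigl\|\sum_p\vartheta_ps_p(x)-\alpha(x)\Bigr\|_{\mathbb T}\le2^{-b-1}\quad\text{for all }x .
$$

*Proof.* *Step 1: A prescribed top coefficient.* For $y\in\{0,1\}^\ell$ and $S\subseteq[\ell]$, let $\chi_S(y)=(-1)^{\sum_{p\in S}y_p}$. For nonempty $S=\{p_1<p_2<\cdots\}$ and $0\le e<|S|$, define

$$
g_{S,0}=1,\qquad g_{S,\pm2^{-e}}(y)=\pm\chi_S(y)\,(-1)^{y_{p_{e+1}}\wedge(y_{p_1}\vee\dots\vee y_{p_e})}.
$$

The last factor has mean $2^{-e}$ and depends only on coordinates in $S$. Thus, for every $c\in\mathcal C_{|S|-1}$,

$$
g_{S,c}\in c\,\chi_S+\operatorname{span}\{\chi_{S'}:S'\subsetneq S\}. \tag{2}
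$$

*Step 2: The signs.* To each nonempty $S$, attach a vector of variables $t_S\in\mathbb R^J$ and the forms of Lemma 5 with $h=|S|-1$. For nonempty $T\subseteq[\ell-1]$, the sets $T$ and $[\ell]\setminus T$ together carry at least

$$
2J+J(\ell-2)/b-2\ge I
$$

forms. Different $T$ give disjoint pairs of sets.

Call $x=(i,T)$ *regular* if $i\in\mathcal I$ and $T\ne\emptyset$. Assign distinct forms from this pair of sets to the regular points $(i,T)$, by a rule that depends only on $i$ and $|T|$. Let the form assigned to $x$ be $\sum_jc_j(x)\,t_{S(x),j}$. For $0\le j<J$ and $y\in\{0,1\}^\ell$, set

$$
s_{j,y}(x)=g_{S(x),\,c_j(x)}(y)
$$

at regular points, and $s_{j,y}(x)=1$ elsewhere.

*Step 3: The angles.* Put $\vartheta_{j,y}=2^{-\ell}\sum_{S\ne\emptyset}t_{S,j}\chi_S(y)$. The sum $\sum_{j,y}\vartheta_{j,y}s_{j,y}(x)$ vanishes at nonregular points. At a regular point, Eq. (2) shows that it equals the assigned form plus terms involving only $t_{S'}$ with $S'\subsetneq S(x)$. Choose the vectors $t_S$ by Lemma 5, in order of increasing $|S|$. This gives the required accuracy at all regular points.

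The $I$ points $x_0=(i,\emptyset)$ with $i\in\mathcal I$ remain. Add the constant function and the functions $1-2\cdot\mathbf 1[x=x_0]$. Their span contains the indicators of these points, so their values can be set exactly without affecting any other point.

*Step 4: Depth.* Fix $j$ and $y$, and split into at most $\ell2^a$ cases according to $(i,|T|)$. In each case $c_j(x)$ is constant, and so is the choice between $S=T$ and $S=[\ell]\setminus T$. Up to a constant sign, $\chi_S(y)$ is a parity of input bits. The exponent in Step 1 is an OR, over those $p$ with $y_p=1$, of the condition

$$
p\in S,\qquad|S\cap[p-1]|=e,\qquad S\cap\{p'<p:y_{p'}=1\}\ne\emptyset .
$$

Every symmetric function of at most $\ell$ bits has a formula of depth $O(\log\ell)$ [10]. This gives the depth bound. The functions added in Step 3 are constants or conjunctions of literals. ∎

### D. Compressed Multiplexors

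The signs can be evaluated using only the qubit on which the rotations act. This is the one-qubit form of Barrington's construction [11, 12], and we include its short proof.

**Lemma 7.** *Let $f$ have a formula of depth $D$, and let $W\in SU(2)$ be traceless. Then $W^f=\sum_x|x\rangle\langle x|\otimes W^{f(x)}$ is a product of at most $4^D$ one- and two-qubit gates.*

*Proof.* Variables and constants take one gate, and $W^{\neg f}=W(W^{-1})^f$. The traceless elements of $SU(2)$ form one conjugacy class. The group commutator of $iX$ and $i(X+Y)/\sqrt2$ is $iZ$. Hence $W=ABA^{-1}B^{-1}$ for some traceless $A,B\in SU(2)$, and

$$
W^{f\wedge g}=A^fB^g(A^{-1})^f(B^{-1})^g .
$$

Induction on $D$ completes the proof. ∎

A *multiplexor* with $k$ controls is an operator

$$
\mathsf M(\alpha)=\sum_{x\in\{0,1\}^k}|x\rangle\langle x|\otimes R(4\pi\alpha(x)),\qquad R\in\{R_y,R_z\},
$$

whose target is the last of $k+1$ consecutive qubits. Note that

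$$
\|\mathsf M(\alpha)-\mathsf M(\alpha')\|\le2\pi\max_x\|\alpha(x)-\alpha'(x)\|_{\mathbb T}. \tag{3}
$$

The standard exact circuit [13] removes the first control through the identity

$$
\mathsf M(\alpha)=\mathsf M(\alpha^+)\,\mathrm{CNOT}\,\mathsf M(\alpha^-)\,\mathrm{CNOT},\qquad \alpha^\pm=\tfrac12\bigl(\alpha(0,\cdot)\pm\alpha(1,\cdot)\bigr),
$$

where the CNOTs join that control to the target. It has $2^k$ tunable gates. Its size on a line obeys $G_k=2G_{k-1}+O(k)$, so $G_k=O(2^k)$.

**Lemma 8 (Compression).** *Consider either all functions $\alpha$ on $\{0,1\}^k$, or, for a fixed $1\le r\le k$, those that vanish when the first $r$ bits are zero. Let $\omega$ be the number of free values, namely $2^k$ or $(1-2^{-r})2^k$. For every integer $b\ge1$, one circuit on the $k+1$ qubits approximates all these $\mathsf M(\alpha)$ within $\pi2^{-b}$ in operator norm. It has at most*

$$
\Bigl(1+O\Bigl(\frac{\log(k+2)}{k+2}\Bigr)\Bigr)\,\omega\,\frac{b}{b+k/2}
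$$

*tunable gates, and $O(\omega b/(b+k))$ gates in total.*

*Proof.* For bounded $k$, the exact circuit suffices. For large $k$, put $a=\lceil2\log k\rceil$ and $w=\lceil c\log k\rceil$, with a constant $c$ chosen below. Split the controls into $x=(i,T)$ and the last $w$ bits $u$, so that $k=a+\ell-1+w$.

If the vanishing condition is imposed and $r\le a$, let $\mathcal I$ consist of the strings whose first $r$ bits are not all zero. Otherwise let $\mathcal I=\{0,1\}^a$. In both cases,

$$
I\ge k^2/2,\qquad I2^{k-a}\le(1+O(k^{-2}))\,\omega .
$$

Apply Lemma 6 to $\alpha(\cdot,u)$ for each $u$, obtaining angles $\vartheta_p(u)$. Let $F_p$ apply $iX$ to the target when $s_p(x)=-1$. Conjugation by $iX$ reverses both $R_y$ and $R_z$. Hence

$$
\prod_{p=1}^PF_p\,\mathsf M(\vartheta_p)\,F_p^\dagger=\mathsf M\Bigl((x,u)\mapsto\sum_p\vartheta_p(u)s_p(x)\Bigr), \tag{4}
$$

where each multiplexor on the left is exact and is controlled by $u$ alone. By Eq. (3), the error is at most $\pi2^{-b}$.

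By Lemma 7 and routing with swaps, $F_p$ takes $k^{O(1)}$ fixed gates, with an exponent independent of $c$. Choose $c$ so that this is at most $2^w$. The circuit then has $2^wP$ tunable gates and $O(2^wP)$ gates in total. Finally,

$$
2^wP=2^{k-a+1}J+k^{O(1)},\qquad J\le\bigl(1+O(1/k)\bigr)\frac{Ib}{2b+\ell-2},
$$

and $\ell=k-O(\log k)$. These estimates give the stated bound, uniformly in $b$. ∎

### E. Proof of the Optimal Approximation Theorem

*Proof of Theorem 1.* **(i) Lower bound.** Take $Q$ from Lemma 4. We may assume $K<\Delta$. Apply Lemma 3 with $M=\lceil2\sqrt\Delta/\varepsilon\rceil$. This gives an $\varepsilon$-net of the reachable set, and $\log M\le\lambda+q/2+3$.

By Lemma 2 and Markov's inequality, at least half the mass of $Q$ lies within $2\varepsilon$ of the reachable set, and hence within $3\varepsilon$ of the net. Therefore

$$
\tfrac12\le M^K\,2^{12}(2^{12}\varepsilon)^\Delta .
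$$

Since $\Delta\ge3$, we get $K\log M\ge\Delta(\lambda-17)$, and so

$$
\frac K\Delta\ge\frac{\lambda-17}{\lambda+q/2+3}\ge\frac{\lambda-20}{\lambda+q/2}.
$$

**(ii) A purification with $\Delta$ parameters.** Write $\rho=AA^\dagger$, where $A$ is a $2^n\times2^m$ matrix. Its entries are the amplitudes of a purification. By the polar decomposition, right multiplication by a unitary makes the top square block of $A$ Hermitian. This block is where the first $r=n-m$ qubits are zero.

A Hermitian matrix has real Pauli coefficients. Let $B$ map the computational basis of the last $2m$ qubits to the normalized, vectorized Pauli strings. It is a tensor product of $m$ two-qubit gates, so it costs $O(m^2)$ gates on the line. The purification equals $B|\Phi\rangle$, where $\Phi(x)$ is real whenever the first $r$ bits of $x$ vanish. Write $\Phi(x)=v(x)e^{i\phi(x)}$, with $v$ real and $\phi=0$ on those strings.

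The usual cascade of $R_y$ multiplexors with $k=0,\dots,q-1$ controls prepares $v$ [13]. The early levels split the probability mass, and the last level also fixes the signs. The cascade has $2^q-1$ free values. If $r=0$, nothing more is needed.

If $r\ge1$, let $\phi_k$ be the average of $\phi$ given the first $k$ bits. The difference $\phi_{k+1}-\phi_k$ is $(-1)^{x_{k+1}}$ times a function of those bits. An $R_z$ multiplexor with $k$ controls therefore supplies this part of the phase. For $k\ge r$, its angles vanish when the first $r$ bits are zero. These multiplexors have

$$
\sum_{k<r}2^k+(1-2^{-r})\sum_{r\le k<q}2^k=2^q-4^m
$$

free values. In both cases, the numbers $\omega$ of free values of all the multiplexors sum to $\Delta$.

**(iii) Accuracy.** At level $k$, put $j=q-k$ and apply Lemma 8 with $b=\lceil\lambda\rceil+4+j$. The Euclidean error in the purification is at most

$$
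2\sum_{j\ge1}\pi2^{-\lambda-4-j}<\varepsilon/2 .
$$

This also bounds the trace distance of the reduced states. Lemma 2 then gives the statement about distributions.

**(iv) Counting.** At level $k=q-j$, there are at most two multiplexors, and

$$
\omega\le2^{q-j},\qquad\frac b{b+k/2}\le\frac{\lambda+5+j}{\lambda+q/2},\qquad\frac{\log(k+2)}{k+2}\le(j+1)\frac{\log(q+2)}{q+2}.
$$

Summing over the multiplexors gives $\sum\omega=\Delta$, $\sum\omega j\le4\cdot2^q\le8\Delta$ and $\sum\omega j^2=O(\Delta)$. The bounds on the tunable gates and on the total size now follow from Lemma 8. The $O(m^2)$ gates of $B$ are absorbed in the latter. ∎

The construction does not rely on unlimited precision. By Lemma 3, its angles can be rounded to $\lambda+q/2+O(1)$ bits each while keeping the error below $\varepsilon$.

## IV. Hardware-Efficient Implementation

The experiments of Ref. [1] use a hardware-efficient ansatz (HEA). It begins with $R_yR_z$ on every qubit. Each of $L$ further layers applies the ladder $\prod_p\mathrm{CNOT}_{p,p+1}$ and then $R_yR_z$ on every qubit, giving $2q(L+1)$ angles in all. Let $L^*$ be the least $L$ for which this ansatz approximates every distribution on $\mathcal D_{n,m}$ within $\varepsilon$.

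**Theorem 9 (Optimal number of layers).** *For $0<\varepsilon\le2^{-21}$,*

$$
L^*+1=\Theta\Bigl(\frac{\Delta\,\lambda}{q\,(\lambda+q)}\Bigr),
$$

*with absolute constants. The upper bound holds for all $\varepsilon\le1/2$.*

The difficulty is that the ladder cannot be switched off. Simulating gates one at a time, as in the next subsection, takes $O(q)$ layers per gate. To reach the bound, an average layer must perform $\Omega(q)$ useful rotations.

### A. Operations Available from the Ladder

Depending on the order of its factors, the ladder is $C$ or $C^{-1}$, where $C$ replaces a bit string by its prefix sums modulo two. We have

$$
CZ_pC^{-1}=Z_{p-1}Z_p,\qquad Z_0:=I. \tag{5}
$$

Over $\mathbb F_2$, the map $C^{-1}$ is the identity plus a nilpotent shift. Thus $C^{q'}=I$ for $q'=2^{\lceil\log q\rceil}<2q$. Call $q'$ consecutive layers a *cycle*. For either order of the ladder, each of the following operations takes $O(q)$ layers.

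1. *Any power of $C$, and any tensor product of one-qubit gates.* For the latter, use the last rotations of two cycles.
2. *Any operator $\exp\bigl(i\sum_{p,\,0\le t<q'}\theta_{p,t}\,C^tZ_pC^{-t}\bigr)$.* Use only the $R_z$ gates of one cycle.
3. *A nearest-neighbor CNOT.* By Eq. (5), item 2 includes $e^{i\pi Z_{p-1}Z_p/4}$, which is a CNOT up to one-qubit gates.
4. *Any string of $X$ gates on the other qubits, controlled by qubit 1.* The operator $C\,\mathrm{CNOT}_{1,2}\,C^{-1}$ applies a controlled $X$ to all other qubits. Conjugation by one-qubit gates turns each $X$ into $Y$ or $Z$ at will. A product of two such operators gives $ZZ=I$ or $YZ=iX$ on each qubit. A gate on the control removes the phase.

### B. Exact Multiplexors at Full Rate

We use a theorem of Cohen [14]: for every prime power $\nu$, each nonzero element of $\mathbb F_\nu$ equals the trace $\gamma+\gamma^\nu$ of some generator $\gamma$ of $\mathbb F_{\nu^2}^\times$.

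**Lemma 10.** *For $q/5\le w<q$, the HEA implements every multiplexor with $w$ controls exactly in $O(2^w/q)$ layers.*

*Proof.* We may assume that $q$ is large. At a cost of $q^{O(1)}$ layers, we reduce to an $R_z$ multiplexor on the first $w+1$ qubits. For $s\in\mathbb F_2^{w+1}$, let $Z^s$ be the corresponding string of $Z$ operators. Say that a set $\mathcal A$ of labels *costs* $L$ if all operators $\exp(i\sum_{s\in\mathcal A}\theta_sZ^s)$ can be implemented with a common number of layers, at most $L$.

Multiplexors correspond to the labels with $s_{w+1}=1$. Conjugation by a circuit of $O(q^3)$ nearest-neighbor CNOTs applies any invertible linear map to the labels, and takes $O(q^4)$ layers. It is therefore enough to bound the cost of $\{s:e(s)=1\}$ for one nonzero linear functional $e$.

*Step 1: One cycle.* Put $h=\lceil3\log q\rceil$, and let $\nu=\Theta(q)$ be the largest power of two with $2\nu\le w+1-h$. Write $s=(g,f)$, where $g$ consists of the first $h$ bits and

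$$
f(\zeta)=\sum_{j=0}^{w-h}s_{w+1-j}\,\zeta^j\in\mathbb F_2[\zeta].
$$

By Eq. (5) and item 2, one cycle supplies all labels $(0,f)$ with $f$ in

$$
\mathcal F=\{\zeta^j(1+\zeta)^t:0\le j,t<\nu\}.
$$

Choose a generator $\gamma$ of $\mathbb F_{\nu^2}^\times$ with $\gamma^\nu=1+\gamma$. Then $\gamma^j(1+\gamma)^t=\gamma^{j+\nu t}$, so evaluation at $\gamma$ maps $\mathcal F$ onto $\mathbb F_{\nu^2}^\times$. Fix a nonzero $\mathbb F_2$-linear functional $e_0$ on $\mathbb F_{\nu^2}$, and put $e(g,f)=e_0(f(\gamma))$.

*Step 2: Adding $h$ controls.* Let $\mathcal A_i$ be the set of labels $(g,f)$ with $f\in\mathcal F$, $e(g,f)=1$, and $g$ supported on the first $i$ bits. Let $X^e$ be the string of $X$ gates that satisfies $X^eZ^sX^e=(-1)^{e(s)}Z^s$. It acts trivially on the first $h$ qubits.

For $1\le i\le h$, conjugation by $X^e$ controlled by qubit $i$ multiplies each $Z^s$ with $s\in\mathcal A_{i-1}$ by $Z_i$. By item 4 and $O(i)$ swaps, it takes $O(iq)$ layers. The costs of the sets $\mathcal A_i$ thus satisfy $L_i\le2L_{i-1}+O(iq)$ and $L_0=O(q)$. Hence $\mathcal A_h$ costs $O(2^hq)$.

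*Step 3: Covering by translates.* The linear map $(g,f)\mapsto(g,f(\gamma))$ is onto $\mathbb F_2^h\times\mathbb F_{\nu^2}$, so its kernel $\mathcal N$ has $2^{w+1-h}/\nu^2$ elements. By Step 1,

$$
\{s:e(s)=1\}=\mathcal A_h+\mathcal N .
$$

For $v\in\mathcal N$, we have $e(v)=0$. The linear map $s\mapsto s+e(s)v$ is therefore invertible, and it sends $\mathcal A_h$ to $\mathcal A_h+v$. The total cost is

$$
|\mathcal N|\cdot O(2^hq+q^4)=O(2^wq/\nu^2)=O(2^w/q).\qquad∎
$$

*Proof of Theorem 9.* The lower bound follows from Theorem 1(a), because $K\le2q(L+1)$ and $\lambda-20\ge\lambda/21$.

For the upper bound, use the multiplexors and precisions of Sec. III E. We may assume that $q$ is large, since otherwise exact compilation takes $O(1)$ layers. Implement $B$ and the levels $k<q/2$ exactly, one gate at a time. This takes $O(q2^{q/2}+q^3)$ layers.

For $k\ge q/2$, use Eq. (4) with $w=\lfloor k/2\rfloor$ and the same $a$. Now $\ell=\Theta(k)$, so $P=O(2^{k-w}b/(b+k))$. By Lemma 10, each factor in Eq. (4) takes $O(2^w/q)+q^{O(1)}=O(2^w/q)$ layers. Level $k$ thus takes $O(2^kb/(q(b+k)))$ layers. Summing as in step (iv) gives the bound, and step (iii) gives the accuracy. ∎

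## V. Pure-State Ensembles at Fixed Accuracy

When $\varepsilon$ is fixed, the additive constants in Theorem 1 matter. For pure states we can remove them. The construction in this section is probabilistic. Its fixed gates may depend on the target distribution, and we do not bound their number.

**Theorem 11.** *For every fixed $\varepsilon\in(0,1)$, as $n\to\infty$,*

$$
K^*(n,0,\varepsilon)=(4+o(1))\,\frac{2^n\log(1/\varepsilon)}{n}.
$$

*Proof.* Put $D=2^n$.

**(i) Lower bound.** Let $Q$ be the Haar measure. A ball of radius $\eta\le1$ around a pure state has measure $\eta^{2D-2}$. If $\operatorname{err}(Q)\le\varepsilon$, then mass at least $1/(n+1)$ lies within $(1+1/n)\varepsilon$ of the reachable set. We may assume $K\le D$. Lemma 3 gives an $(\varepsilon/n)$-net with $\log M=n/2+O(\log n)$. Hence

$$
M^K\bigl((1+2/n)\varepsilon\bigr)^{2D-2}\ge\frac1{n+1},
$$

which gives $K\ge(4-o(1))D\lambda/n$.

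**(ii) A codebook.** Put $k=\lfloor D/n^3\rfloor$. A Euclidean ball of radius $n$ in $\mathbb R^k$ has volume at most $(2\pi en^2/k)^{k/2}$. A maximal packing therefore contains a set $\mathcal S\subset[0,1]^k$ of $\lceil(k/(2\pi en^2))^{k/2}\rceil$ points at mutual distances at least $n$. For large $n$,

$$
\ln|\mathcal S|=(\tfrac12-o(1))\,k\ln D,\qquad|\mathcal S|^2\le e^{D/n^2}.
$$

Choose independent uniform vectors $v_x\in\{\pm1\}^k$ for $x\in\{0,1\}^{n-1}$, and define

$$
|u_\varphi\rangle=\sqrt{2/D}\,\sum_xe^{i\varphi\cdot v_x}|x,1\rangle .
$$

For distinct $\varphi,\varphi'\in\mathcal S$, the number $\operatorname{Re}\langle u_\varphi|u_{\varphi'}\rangle$ is an average of $D/2$ independent variables in $[-1,1]$. Their mean is $\prod_j\cos(\varphi_j-\varphi'_j)\le e^{-n^2/2}$. By Hoeffding's inequality, the average exceeds $4/n$ with probability at most $e^{-9D/(4n^2)}$. By a union bound, we can fix the signs so that this happens for no pair.

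Let $\xi$ be a uniform unit vector in $|0^n\rangle^\perp$, and put $g=\mathbb E\max_{\varphi\in\mathcal S}|\langle u_\varphi|\xi\rangle|^2$. Let $\Gamma$ be a standard Gaussian vector in the same space, viewed as $\mathbb R^{2D-2}$.

The Sudakov–Fernique inequality [6] states that increasing the variances of all increments of a centered Gaussian process cannot decrease its expected maximum. Comparison with independent Gaussians of variance $1-4/n$ gives

$$
\mathbb E\max_{\varphi\in\mathcal S}\operatorname{Re}\langle u_\varphi|\Gamma\rangle\ge(1-o(1))\sqrt{2\ln|\mathcal S|}.
$$

The length of $\Gamma$ is independent of its direction and has mean at most $\sqrt{2D}$. By Jensen's inequality,

$$
g\ge(1-o(1))\frac{\ln|\mathcal S|}D=(\tfrac12-o(1))\frac{k\ln D}D. \tag{6}
$$

**(iii) Successive refinement.** We construct the inverse circuit, which drives a given state towards $|0^n\rangle$. Each stage applies four operations in order.

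1. A fixed unitary $V$ that preserves $|0^n\rangle$ and is Haar random on its complement, independently for each stage.
2. The operator $\prod_je^{i\varphi_jP_j}$, where $P_j=\sum_xv_{x,j}|x\rangle\langle x|\otimes Z$. It sends $u_\varphi$ to $u_0$ and preserves $|0^n\rangle$ up to a phase. Each $P_j$ is conjugate to $Z_n$, so this takes $k$ tunable gates.
3. A fixed unitary that preserves $|0^n\rangle$ and sends $u_0$ to $|0^{n-1}1\rangle$.
4. Tunable $R_z$ and $R_y$ gates on the last qubit, chosen to move all the weight of $|0^{n-1}1\rangle$ onto $|0^n\rangle$.

Suppose that the component of the incoming state orthogonal to $|0^n\rangle$ is $\sqrt r\,\psi'$, with $\psi'$ a unit vector. With the best $\varphi\in\mathcal S$, the stage replaces $r$ by

$$
r\Bigl(1-\max_{\varphi\in\mathcal S}|\langle u_\varphi|V\psi'\rangle|^2\Bigr).
$$

Its conditional mean is $(1-g)r$. After $S=\lceil2\ln(1/\varepsilon)/g\rceil+1$ stages, we have $\mathbb Er\le(1-g)^S<\varepsilon^2$ for every input state.

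Average the input over a given distribution $Q$, and fix unitaries $V$ for which $\mathbb E_Qr<\varepsilon^2$. The reversed circuit, applied to $|0^n\rangle$, reproduces the input to trace distance $\sqrt r$. Thus $\operatorname{err}(Q)<\varepsilon$, and Lemma 2 applies. By Eq. (6), the number of tunable gates is $S(k+2)\le(4+o(1))D\lambda/n$. ∎

Combining this lower bound with the upper bound of Theorem 9 gives $L^*=\Theta(2^n/n^2)$ for pure states at every fixed $\varepsilon\in(0,1)$.

## VI. Related Works and Discussion

The LPQC model and its qualitative universality come from Ref. [1]. Lower bounds by discretizing gates go back to Knill [2], who showed that $\Omega(2^n/n)$ two-qubit gates are needed to approximate most $n$-qubit states. Related covering estimates underlie generalization bounds for parameterized circuits [15]. Our lower bounds follow this strategy, and Lemmas 3 and 4 make it sharp at every rank.

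Exact state preparation takes $\Theta(2^n)$ gates, and Yuan, Allcock and Zhang [16] showed that depth $\Theta(2^n/n)$ is achievable and optimal on a line without ancillas. Rosenthal [3] prepares states approximately with $O(2^n\log(1/\varepsilon)/n)$ gates from a finite set, for $\varepsilon\ge e^{-\mathrm{poly}(n)}$, using Lupanov's Boolean circuits. Berry, Rawat, Simon and Low [17] obtain $O(4^n/n)$ operations for unitaries at fixed accuracy. Both of these approximate constructions use exponentially many work qubits and a gate sequence that depends on the target. Theorem 1(b) meets Knill's bound with no work qubits, nearest-neighbor gates and a single layout.

The factor $\frac12$ in $\lambda+q/2$ has a classical counterpart. Finding the counterfeit coins among $N$ coins by nonadaptive weighings on a spring scale takes $(2+o(1))N/\log N$ weighings [7, 8, 18]. The idea of triangular systems whose leading coefficients are powers of two comes from Lindström [7] and from Cantor and Mills [8], and its Fourier formulation from Bshouty [9]. Lemma 6 uses it in the dual direction, to cover a torus. Lemma 5 keeps the construction optimal at every precision. The greedy stages of Sec. V follow the idea of successive encoding in sparse regression codes [19].

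The saving depends on measuring the error between distributions. The proof in Ref. [1] passes through uniform approximation of continuous latent maps, and that stronger task permits no saving in general. To see this, let $m=0$ and let $\boldsymbol z$ range over the unit ball of $|0^n\rangle^\perp\cong\mathbb R^\Delta$, with target state proportional to $|0^n\rangle+\boldsymbol z$. If $K<\Delta$, the Borsuk–Ulam theorem gives antipodal boundary points at which a continuous generator outputs the same angles. Their targets are orthogonal, so the uniform error is at least $1/2$.

Our results are asymptotic and concern worst-case targets. They do not bound the hidden layer of the network, and they do not show that gradient descent finds the required angles. The leading constant for mixed states at fixed error, and the constant in Theorem 9, are not determined here.

## References

[1] Q. H. Tran, K. Chinzei, Y. Endo and H. Oshima, Latent-conditioned parameterized quantum circuits as universal approximators for distributions over quantum states, arXiv:2605.28690.

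[2] E. Knill, Approximation by quantum circuits, arXiv:quant-ph/9508006, Corollary 4.2.

[3] G. Rosenthal, Efficient quantum state synthesis with one query, arXiv:2306.01723, Theorem 1.7.

[4] E. Campbell, Shorter gate sequences for quantum computing by mixing unitaries, Phys. Rev. A **95**, 042306 (2017).

[5] M. B. Hastings, Turning gate synthesis errors into incoherent errors, Quantum Inf. Comput. **17**, 488 (2017).

[6] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (American Mathematical Society, 2017).

[7] B. Lindström, On a combinatorial problem in number theory, Canad. Math. Bull. **8**, 477 (1965).

[8] D. G. Cantor and W. H. Mills, Determination of a subset from certain combinatorial properties, Canad. J. Math. **18**, 42 (1966).

[9] N. H. Bshouty, Optimal algorithms for the coin weighing problem with a spring scale, Proc. COLT (2009).

[10] I. Wegener, *The Complexity of Boolean Functions* (Wiley–Teubner, 1987).

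[11] D. A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, J. Comput. Syst. Sci. **38**, 150 (1989).

[12] A. Cosentino, R. Kothari and A. Paetznick, Dequantizing read-once quantum formulas, Proc. TQC (2013).

[13] V. V. Shende, S. S. Bullock and I. L. Markov, Synthesis of quantum-logic circuits, IEEE Trans. Comput.-Aided Des. **25**, 1000 (2006).

[14] S. D. Cohen, Primitive elements and polynomials with arbitrary trace, Discrete Math. **83**, 1 (1990).

[15] M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio and P. J. Coles, Generalization in quantum machine learning from few training data, arXiv:2111.05292.

[16] P. Yuan, J. Allcock and S. Zhang, Does qubit connectivity impact quantum circuit complexity?, arXiv:2211.05413.

[17] D. W. Berry, A. S. Rawat, S. Simon and G. H. Low, Unitary synthesis with optimal T and total gate counts, arXiv:2612.50206.

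[18] P. Erdős and A. Rényi, On two problems of information theory, Publ. Math. Inst. Hungar. Acad. Sci. **8**, 229 (1963).

[19] R. Venkataramanan, T. Sarkar and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inf. Theory **60**, 3265 (2014).
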